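# A Short Proof of the Characterization of Weak Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2014) characterized the complexity of weak learning with statistical queries of a given tolerance τ. The parameter he used is the largest number d of concepts whose pairwise correlations are at most γ in absolute value. We give a short, self-contained proof of this characterization. One run of the learner and one chain of inequalities show that a learner making q queries must have $\tau^2\le\gamma+(1-\gamma)(q+1)/d$. This gives the original bound $q\ge d\tau^2/2-1$ for $\tau\ge\sqrt{2\gamma}$. The original statement prints the condition as $\tau\ge\sqrt{\gamma/2}$, and in that form it is false. We give a counterexample and show that the constant 2 in the corrected condition is optimal. The ingredients of our proof are known, and the simplification lies in how they are combined.

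## Background

In the statistical query (SQ) model of Kearns (1998), a learner receives approximate expectations in place of examples. Blum et al. (1994) discovered that the difficulty of weak learning in this model is governed by the number of nearly uncorrelated functions in the class. Yang (2005) sharpened their bounds. Bshouty and Feldman (2002) gave a second characterization, by the number of functions needed so that every concept correlates with one of them. Feldman (2014, Theorem 2) stated the version studied here, in which the correlation bound is a free parameter. His motivation was attribute-efficient learning of sparse halfspaces, where the inverse tolerance must be far smaller than the number of queries.

The simplest earlier proof of the lower bound that we know is that of Szörényi (2009); see also the survey of Reyzin (2020). It treats correlational queries, to which general queries are first reduced. It bounds the number of concepts that any one query can eliminate by estimating an inner product from both sides and solving the resulting inequality, and then adds up over the queries. Feldman (2014) follows this plan. Feldman et al. (2017) obtain bounds of the same shape for general problems over distributions, passing through a dimension based on average correlation. Malach and Shalev-Shwartz (2022) have a short argument based on Markov's inequality, but it does not yield the bound considered here (see App. A).

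## Weak Statistical Query Learning

Fix a distribution $\mathcal D$ on a domain $X$ and a class $\mathcal C$ of functions $X\to\{-1,1\}$. All expectations are over $x\sim\mathcal D$, and $\langle f,g\rangle=\mathbf E[fg]$ is the *correlation* of $f$ and $g$. A *query* is a function $\phi:X\times\{-1,1\}\to[-1,1]$. At tolerance $\tau>0$, an answer is *valid* for the target $f$ if it lies within τ of $\mathbf E[\phi(x,f(x))]$. The *accuracy* of a hypothesis $h:X\to\{-1,1\}$ is $\mathbf{Pr}[h=f]=1/2+\langle f,h\rangle/2$.

A $q$-query algorithm is a decision tree of depth at most $q$, with queries at the internal nodes and hypotheses at the leaves. Branches that are valid for no target can be cut off and labeled arbitrarily, so the depth bound loses no generality. The algorithm *learns* $\mathcal C$ to a given accuracy if, for every $f\in\mathcal C$, every run whose answers are all valid for $f$ ends in a hypothesis at least that accurate. As in the original proof, algorithms are deterministic. Randomized ones are treated at the end of App. B.

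## SQ complexity

**Definition 1** (Feldman, 2014) *For $0<\gamma<1$, SQ-DIM$(\mathcal C,\mathcal D,\gamma)$ is the maximum size of a set $\{f_1,\dots,f_d\}\subseteq\mathcal C$ in which $|\langle f_i,f_j\rangle|\le\gamma$ whenever $i\ne j$.*

For $\gamma\ge1$ the condition on correlations would be vacuous. The following theorem is proved in App. B.

**Theorem 2** *Let SQ-DIM$(\mathcal C,\mathcal D,\gamma)=d<\infty$.*

1. *If $\mathcal C$ can be learned over $\mathcal D$ to accuracy $1/2+\tau/2$ with $q$ queries of tolerance τ, then*
$$\tau^2\le\gamma+(1-\gamma)\frac{q+1}{d}.\tag{1}$$
*In particular, $q\ge d\tau^2/2-1$ whenever $\tau\ge\sqrt{2\gamma}$.*
2. *$\mathcal C$ can be learned over $\mathcal D$ to accuracy $1/2+\gamma/4$ with $d$ queries of tolerance $\gamma/4$, and hence also with tolerance $\gamma/8$.*

This contains Theorem 2 of Feldman (2014), with one necessary correction: the condition printed there is $\tau\ge\sqrt{\gamma/2}$. That appears to be a slip. The last step of the lower bound in that paper uses $\gamma\le\tau^2/2$, which is the condition above. The next proposition, proved in App. A, shows that the printed version is false.

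**Proposition 3**

(a) *For every $\gamma\in(0,1)$ and $d\ge1$ there are $\mathcal C$ and $\mathcal D$ with SQ-DIM$(\mathcal C,\mathcal D,\gamma)=d$ such that $\mathcal C$ can be learned to accuracy $1/2+\sqrt\gamma/2$ with no queries.*

(b) *For every $0<c<2$, the bound $q\ge d\tau^2/2-1$ fails for some instance with $\tau\ge\sqrt{c\gamma}$.*

Thus the dimension gives no lower bound when $\tau\le\sqrt\gamma$, while (1) gives one that is linear in $d$ for every $\tau>\sqrt\gamma$.

Our proof selects one query before estimating anything and averages the concepts that correlate with it. The theorem is then just the statement that this average has a small second moment. There is no bound to prove for each query, no inequality to solve for the size of a set, and no sum over queries. The proof applies directly to general queries and uses no auxiliary dimension, decision problem or cited lemma.

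We do not claim a new method. Splitting a query into two parts and extracting correlated functions from one run are due to Bshouty and Feldman (2002). The second moment estimate is Szörényi's (2009), with signs as in Feldman (2014). Its averaged form, and hence the shape of (1), appears in Feldman et al. (2017, Lemma 3.10). Selecting one query by pigeonhole is also used for testing problems, for example by Brennan et al. (2021, Theorem A.5).

Some estimate of this kind is unavoidable. For $q=0$, uniform $\mathcal D$ and $\tau^2>\gamma$, inequality (1) reads $d\le(1-\gamma)/(\tau^2-\gamma)$. This is the Johnson (1962) bound for binary codes whose relative distances lie within $\gamma/2$ of $1/2$. Every proof of (1) must therefore prove that bound, and ours does so in its only displayed line.

## Appendix A. The Condition on the Tolerance

Nothing in this appendix is needed for Theorem 2.

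**Proof of Proposition 3** Let $X=\{0,1\}^d$, and let $\mathcal C$ consist of the $d$ one-variable halfspaces $f_i(x)=2x_i-1$. If $\mathbf E[f_i]\ge\tau$ for all $i$, then the constant hypothesis $1$ has accuracy at least $1/2+\tau/2$, and no queries are needed.

(a) Take the coordinates to be independent, with $\mathbf E[f_i]=\sqrt\gamma$. All pairwise correlations equal γ, so the dimension is $d$.

(b) For an integer $s\ge2$, put $d=2s(s+1)$ and $\tau=1/s$. Let $\mathcal D$ be uniform on the strings with exactly $(s+1)^2$ ones. On its support $\sum_i f_i=2(s+1)=\tau d$. By symmetry, $\mathbf E[f_i]=\tau$ and all pairwise correlations have a common value γ. Squaring the sum gives $\tau^2d^2=d+d(d-1)\gamma$, so
$$\gamma=\frac{s+2}{s(2s^2+2s-1)}\in(0,1).$$
The dimension is $d$, and (1) holds with equality at $q=0$. However, $d\tau^2/2-1=1/s>0$, while $\tau^2/\gamma\to2$ as $s\to\infty$. ■

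For instance, take $\gamma=1/4$, $\tau=1/2$ and $d=100$ in (a). The printed statement demands at least 12 queries, and none are needed.

Example (a) also shows the limit of the Markov argument mentioned earlier. That argument gives $q\ge\tau^2/V-1$, where $V=\sup_{|g|\le1}\frac1d\sum_i\langle f_i,g\rangle^2$. Here $g=1$ shows that $V\ge\gamma$, so the bound stays below $\tau^2/\gamma$ however large $d$ is.

## Appendix B. Proof of Theorem 2

**Proof** Let $f_1,\dots,f_d$ be as in Definition 1.

*Part 1.* Since $y=\pm1$, every query has the form $\phi(x,y)=a(x)+y\,g(x)$, where $g(x)=(\phi(x,1)-\phi(x,-1))/2\in[-1,1]$. Run the algorithm once, answering each query with its $\mathbf E[a]$. For a target $f$, this answer is off by exactly $|\langle f,g\rangle|$. Let $G$ consist of the functions $g$ from this run together with the final hypothesis, so that $|G|\le q+1$.

Every $f_i$ has $|\langle f_i,g\rangle|\ge\tau$ for some $g\in G$: either some answer was invalid for $f_i$, or all were valid and the hypothesis is accurate. Hence a single $g\in G$ works for $m\ge d/(q+1)$ of the $f_i$. Let $F$ be the average of these $m$ functions, each multiplied by the sign of its correlation with $g$. Then
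$$\tau^2\ \le\ \big(\mathbf E[Fg]\big)^2\ \le\ \mathbf E[F^2]\ \le\ \gamma+\frac{1-\gamma}{m}\ \le\ \gamma+(1-\gamma)\frac{q+1}{d}.$$
The second inequality uses $(\mathbf E Z)^2\le\mathbf E[Z^2]$ and $|g|\le1$. The third holds because $\mathbf E[F^2]$ is an average of $m^2$ signed correlations, of which $m$ equal $1$ and the rest are at most γ. This proves (1). If $\tau^2\ge2\gamma$, it follows that $\tau^2/2\le\tau^2-\gamma\le(q+1)/d$.

*Part 2.* Ask the queries $y f_i(x)$ in turn, with tolerance $\gamma/4$. At the first answer $v$ with $|v|\ge3\gamma/4$, output $\mathsf{sign}(v)f_i$. Such an answer occurs because, by maximality of $d$, the target $f$ has $|\langle f,f_i\rangle|>\gamma$ for some $i$. The output has correlation at least $3\gamma/4-\gamma/4=\gamma/2$ with $f$, so its accuracy is at least $1/2+\gamma/4$. ■

**Remark** For a randomized $q$-query algorithm that succeeds with probability at least $p>0$, Part 1 holds with $pd$ in place of $d$. For the target $f_i$, use the oracle that answers $\mathbf E[a]$ when this is valid and gives the exact value otherwise. By averaging, some fixed choice of the random bits succeeds on at least $pd$ of the $f_i$. With these bits, consider the run that always answers $\mathbf E[a]$. For each of those $f_i$, this run either contains an invalid answer or coincides with the successful run. The proof of Part 1 therefore applies to these functions.
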